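# Efficient query learning of zero-suppressed binary decision diagrams needs almost quadratically many membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A zero-suppressed binary decision diagram (ZDD) with $n$ nodes can be learned in polynomial time from about $n^2$ membership queries and $n$ equivalence queries. We prove that the exponent 2 is optimal, under a cryptographic assumption. Suppose that random local pseudorandom generators with seed length $N$ resist attacks of time $2^{N^\alpha}$. Then every polynomial-time learner needs more than $n^{1+\alpha-\epsilon}$ membership queries, for every $\epsilon>0$. Such security is conjectured for all $\alpha<1$, which gives $n^{2-\epsilon}$. The learner may use arbitrary circuits as hypotheses and any polynomial number of equivalence queries or random examples. The same bound holds for binary decision diagrams and deterministic finite automata.

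**Keywords:** Zero-suppressed binary decision diagrams; Query learning; Lower bounds; Local pseudorandom generators

## 1. Introduction

A *zero-suppressed binary decision diagram (ZDD)* (Minato, 1993) stores a family of subsets of an ordered universe as a directed acyclic graph. Mizumoto et al. (2017) showed that ZDDs are learnable in polynomial time from *membership queries (MQs)* and *equivalence queries (EQs)*, in the model of Angluin (1987). For a target with $n$ nodes over $m$ elements, their algorithm asks $n$ EQs and at most $n(4n+\lfloor\log m\rfloor)$ MQs. This paper asks whether quadratically many MQs are necessary.

The same quadratic term occurs in the algorithms of Rivest and Schapire (1993) and Kearns and Vazirani (1994) for *deterministic finite automata (DFAs)*, and in that of Nakamura (2005) for *binary decision diagrams (BDDs)*. It has no information-theoretic explanation. There are only $2^{O(n\log(nm))}$ diagrams, so the halving algorithm (Littlestone, 1988) needs $O(n\log(nm))$ EQs and no MQs, although it takes exponential time. The unconditional lower bounds for automata therefore depend on restrictions on the hypotheses. This applies to the bound of Angluin (1990) for EQs alone, and to the quadratic bounds of Balcázar et al. (1997) and Kruger et al. (2023). Such bounds leave open whether richer hypotheses, or a large supply of labeled data, can replace most of the MQs.

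The known results that apply to all hypotheses are cryptographic (Kearns and Valiant, 1994; Daniely and Vardi, 2021), and they concern learners without MQs. One can allow a few MQs in such a result by guessing their answers. This cannot go beyond the description length of the target, so it gives at best an almost linear bound.

In this paper, we prove an almost quadratic bound that is independent of the hypothesis class. Assume that the random local generators of Goldreich (2000) have security $2^{N^\alpha}$ for every $\alpha<1$. Then a learner with polynomially many EQs or examples cannot both run in time $2^{n^{1-\epsilon}}$ and ask at most $n^{2-\epsilon}$ MQs. This holds even if it only has to predict with a constant advantage over guessing. Thus the algorithms above for ZDDs, BDDs and DFAs all have the optimal exponent. Security for any single $\alpha>0$ already gives a superlinear bound.

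Our target is the graph of a function computed by a wide automaton with random transitions. We show that the learner has to spend almost $n$ MQs on each new member that does not follow from what it already knows. The answers to $n^{2-\epsilon}$ MQs then have a description of sublinear length, and a distinguisher can guess this description. The difficulty is that the cost of finding members is itself only a computational fact. We establish it with a lemma that transfers exponentially small probabilities from an ideal experiment to the real one.

We borrow several ideas. Angluin and Kharitonov (1995) used authentication to neutralize MQs, and Daniely and Vardi (2021) evaluated local generators by small automata. Exposing random transitions one at a time is standard in the analysis of message authentication codes (Bellare et al., 2000). Our closure of a set of samples follows a standard use of expansion in proof complexity (Alekhnovich and Razborov, 2001).

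## 2. Preliminaries

Logarithms have base 2, and $\oplus$ is bitwise addition modulo 2. We identify subsets of an ordered universe of size $m$ with strings in $\{0,1\}^m$.

### 2.1. Zero-suppressed binary decision diagram

A ZDD is a rooted acyclic graph with terminals $\bot$ and $\top$. Each other node carries an element of the universe and has a 0-edge and a 1-edge, and the elements increase along every path. A path from the root to $\top$ stands for the set of elements at which it takes 1-edges. The ZDD represents the family of these sets.

We only construct diagrams in which every path from the root to a terminal visits all $m$ elements. Such a diagram represents the same family whether it is read as a ZDD or as a BDD, and it becomes a DFA after adding a rejecting state. Reducing it does not increase its size.

### 2.2. Query learning

A learner is a randomized algorithm that receives $m$ and a bound $n\ge m$ on the size of a diagram for the target family $F_*$. An MQ on $y$ tells whether $y\in F_*$. A *hypothesis* is an arbitrary Boolean circuit with $m$ inputs. An EQ on a hypothesis returns a misclassified string, if there is one.

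An *example* is a labeled string. It is a uniform member of $F_*$ with probability $1/2$ and a uniform non-member otherwise. The *error* of a hypothesis is the probability that it misclassifies an example. We equip every learner with counters, so that it respects its time and query bounds even when it receives incorrect answers.

### 2.3. Local pseudorandom generators

Let $P:\{0,1\}^d\to\{0,1\}$, and let $G$ be a list of $d$-tuples of distinct indices from $\{1,\dots,N\}$. For a seed $k\in\{0,1\}^N$, the string $P_G(k)$ consists of the bits $P(k_{i_1},\dots,k_{i_d})$ for $(i_1,\dots,i_d)\in G$. Let $0<\alpha<1$.

**Assumption LPRG($\alpha$)** *For every integer $s\geq1$ there are $d$ and $P$ with the following property. Let $G$ consist of $N^s$ independent uniform tuples, and let $k$ and $v\in\{0,1\}^{N^s}$ be uniform. Then every randomized algorithm of running time $2^{N^\alpha}$ distinguishes $(G,P_G(k))$ from $(G,v)$ with advantage at most $(\log N)^{-2}$, for all large $N$.*

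This is a quantitative strengthening of the assumption of Daniely and Vardi (2021). The locality $d$ may depend on both $s$ and $\alpha$. For suitable predicates, the attacks known to us take time at least $2^{N^{1-O(s/d)}}$. This agrees with lower bounds for algebraic attacks (Applebaum and Lovett, 2018) and for sum-of-squares algorithms (Kothari et al., 2017). Applebaum and Raykov (2016) conjecture security of this kind for every sufficiently expanding $G$. We need it only for random $G$, and we do not assume security $2^{\Omega(N)}$.

## 3. Targets and Their Fragments

Assume LPRG($\alpha$). Fix $0<\epsilon<\alpha$ and an integer $s\ge2$, and put $\delta=\epsilon/8$. We may take $\alpha$ and $\epsilon$ to be rational. Let $d$ and $P$ be given by the assumption for the exponent $2s+1$. Define

$$g=\lceil(d+7)/\delta\rceil,\qquad c=g(3s+6),\qquad C=c(c+2)+c\lceil(s+1)/\delta\rceil,$$

$$C_1=16(c+2),\qquad C_2=\lceil(3+2C_1(s+1))/\delta\rceil .$$

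Then choose an integer $h\ge\max\{2c(C+1),cd\}$ so large that

$$\eta:=(2cC_2+3CC_1)/h\le\delta/(s+2),$$

and put $L=8h(c+2)$. All these numbers are constants, and $O(\cdot)$ may depend on them.

The growing parameter is an integer $\lambda$. We set $Q=2^\lambda$, $\ell=g\lambda$, $w=2^\ell$ and

$$n=\lfloor w^{1+\delta}\rfloor,\quad q=\lfloor w^{1+\alpha-6\delta}\rfloor,\quad r=\lfloor w^{\alpha-2\delta}\rfloor,\quad T=\lfloor w^{\alpha-3\delta}\rfloor,\quad \xi=w^{-s-1}.$$

Note that $Q^{d+7}\le w^\delta$, $Q^c=w^{3s+6}$ and $T\log w=o(r)$. Throughout, $\lambda$ is sufficiently large.

### 3.1. The Random Target

Elements of $\Sigma=\{0,1\}^\lambda$ are *letters*, and elements of $\{0,1\}^\ell$ are *states*. A string $x\in\Sigma^L$ is read in $L$ *layers*, one letter per layer. The layers form $c+2$ consecutive *blocks* of length $8h$. All blocks except the first and the last are called *padded*. We choose the following uniformly and independently:

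- a permutation $\pi_{t,\tau}$ of the states, for each layer $t$ and letter $\tau$;
- a *mask* $\mu(t,\sigma,\tau)\in\Sigma$, for each layer $t$, state $\sigma$ and letter $\tau$;
- *key tables* $k_1,\dots,k_d$, each mapping states to $\Sigma$.

The *run* on $x$ starts with the state $\sigma=0^\ell$ and a *register* $\beta=0^\lambda$. In layer $t$ it uses the *transition* $(t,\sigma,x_t)$ and replaces $\sigma$ by the *output* $\pi_{t,x_t}(\sigma)$.

In a padded block, let $\sigma_1,\dots,\sigma_d$ be the outputs in its layers number $c,2c,\dots,dc$. We call this tuple the *address*. The *pad* of the block is

$$P(k_1(\sigma_1),\dots,k_d(\sigma_d))\ \oplus\ \bigoplus_e\mu(e), \tag{1}$$

where $P$ is applied bitwise and $e$ ranges over the transitions used in the block. At the end of the block the pad is added to $\beta$, and then $\beta$ is exchanged with the last $\lambda$ bits of $\sigma$.

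Let $f(x)$ be the final state. A *word* is a pair $(x,u)\in\Sigma^L\times\{0,1\}^\ell$, and its run is the run on $x$. The target family is

$$F_*=\{(x,f(x))\mid x\in\Sigma^L\}.$$

Its universe has size $m=L\lambda+\ell=O(\log n)$.

A *configuration* consists of the state, the register with the masks seen so far in the current block added to it, and the key values read so far in that block. In each layer there are at most $Q^{d+1}$ configurations per state. Reading a letter takes fewer than $Q$ nodes per configuration, and comparing $u$ with $f(x)$ takes $O(w\ell)$ nodes. Hence $F_*$ has a diagram with $O(wQ^{d+2}+w\ell)=o(n)$ nodes.

We draw $M<w^s$ independent uniform members $z_1,\dots,z_M$ of $F_*$ and call them *samples*. A sample $(x,u)$ is turned into an example by a fair coin. We either keep it with a positive label, or replace $u$ by a uniform different state and give a negative label.

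### 3.2. Fragments

The *data* of a transition are its output, its mask, and the key value read at that output, if any. A *fragment* $\Gamma$ is a set of transitions together with their data in some target. Transitions outside $\Gamma$ are *new*. To *open* a word is to add all transitions of its run to $\Gamma$.

The *head* of a transition consists of its layer and the first $\ell-\lambda$ bits of its output. The exchange with the register leaves these bits unchanged. So the state with which a run enters layer $t+1$ determines its head in layer $t$. The *excess* $\mathrm{ex}(\Gamma)$ is the number of transitions in $\Gamma$ minus the number of their distinct heads.

Consider two letter sequences for the layers $p,\dots,L$ that differ in layer $p$. A state $\sigma$ is a *meeting state* for them if, from some configuration with state $\sigma$ just before layer $p$, the two runs reach a common head using only transitions of $\Gamma$. We call $\Gamma$ *thin* if every such pair of sequences has at most $Q^{d+4}$ meeting states. Subsets of thin fragments are thin.

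**Lemma 1** *Fix the masks, the keys, a word $(x,u)$ and a fragment $\Gamma$ with $|\Gamma|\le w/2$. Let the permutations be uniform subject to agreeing with $\Gamma$.*

1. *For layers $t'\le t$ and a state $\sigma$, there is a set of at most $Q$ states, determined by $\Gamma,x,t',t,\sigma$, with the following property. If a run on the letters of $x$ stays in $\Gamma$ in layers $t'+1,\dots,t$ and has output $\sigma$ in layer $t$, then its output in layer $t'$ lies in this set.*
2. *Start a run on the letters of $x$ from any fixed configuration in any layer. For a layer $t$ and a set $U$ of states, the probability that it uses a new transition by layer $t$ and has its output of layer $t$ in $U$ is at most $2LQ|U|/w$.*
3. *There are a layer $b$ and a state $\sigma$, determined by $\Gamma$ and $(x,u)$, with the following property. If $(x,u)\in F_*$ and its run has a new transition in the last block, then its last new transition is in layer $b$ and has output $\sigma$. Given the run before layer $b$, this has probability at most $2/w$.*

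**Proof** (1) There are $Q$ possible values of the register at the start of the block containing $t$. Given this value, we can compute backwards from $\sigma$. Within a block we invert the permutations. At the end of an earlier padded block we undo the exchange. After inverting that whole block we know its pad, and hence the register at its start. We stop on reaching the output of layer $t'$, so the pad of the block containing $t'$ is not needed. Only transitions of $\Gamma$ are used.

(2) Whatever happened in earlier layers, the output of a new transition is uniform among at least $w/2$ states. Let $t'\le t$ be the last layer with a new transition. By (1), its output lies in a fixed set of at most $Q|U|$ states. Sum over $t'$.

(3) Trace the letters of $x$ backwards from $u$ in the last block, as long as $\Gamma$ contains the required transitions. Under the stated condition, the trace follows the run and stops exactly at the output of its last new transition. ■

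### 3.3. Properties of the Target and the Samples

We use the following properties.

- **C1.** Applying the permutations of any $c$ consecutive layers with uniform letters to any state gives each state with probability $(1\pm\xi)/w$.
- **C2.** For the letters of each sample, the run in which all pads are replaced by independent uniform values ends in each state with probability at most $(1+\xi)/w$.
- **C3.** No two samples have the same letters in $c$ consecutive layers.
- **C4.** The runs of any $K\le r$ samples have at least $K(L-C)$ distinct heads.
- **C5.** The fragment consisting of all transitions is thin.

C4 says that at most $CK$ occurrences of heads are repetitions. Suppose we choose, for each of $K\le r$ samples, a set $A_i$ of its heads. Then

$$\Bigl|\bigcup_i A_i\Bigr|\ge\sum_i|A_i|-CK. \tag{2}$$

The same holds for sets of transitions, because transitions with different heads are different.

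**Lemma 2** *C1–C5 hold with probability $1-o(1)$.*

**Proof** For C1 and C2, let $\Delta$ be the distribution of the current state minus the uniform distribution. Initially $\|\Delta\|_2^2\le1$.

C1. One layer replaces $\Delta$ by $Q^{-1}\sum_\tau\pi_{t,\tau}\Delta$. The summands are independent and have mean zero, so the expected squared norm is divided by $Q$. By Markov's inequality, C1 fails with probability at most $Lw\cdot Q^{-c}(w/\xi)^2=o(1)$.

C2. The letters of a sample are independent of the permutations. With a uniform pad, a padded block applies a uniform permutation and then makes the last $\lambda$ bits uniform. On the $(w-1)$-dimensional space of vectors with sum zero, the second step is an orthogonal projection of rank $w/Q-1$. The second moment matrix of a randomly permuted vector in this space is a multiple of the identity on it. So each padded block multiplies the expected squared norm by $(w/Q-1)/(w-1)\le1/Q$. Thus C2 fails with probability at most $MQ^{-c}(w/\xi)^2=o(1)$.

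C3. The failure probability is at most $M^2LQ^{-c}=o(1)$.

C4. Fix a target satisfying C1, and expose $K\le r$ samples one after another. Consider a layer $t$ that is not among the first $c$ of its block. Given the earlier samples and the current one up to layer $t-c$, the head in layer $t$ is a repetition with probability at most $2rQ/w\le w^{-\delta}$.

Suppose there are more than $CK$ repetitions. At most $c(c+2)K$ are in the first $c$ layers of a block. Of the others, at least $\lceil(s+1)/\delta\rceil K$ are in layers of one residue class modulo $c$. Summing over the samples and the positions of these repetitions, C4 fails with probability at most

$$\sum_{K\ge1}M^K2^{KL}w^{-(s+1)K}=o(1).$$

C5. Put $K=Q^{d+4}$. Fix $p$, two sequences that differ in layer $p$, and $K$ configurations with distinct states. Expose the $K$ pairs of runs in turn. The first transition of each run is new. By Lemma 1(2), the second run of a pair reaches a head of the first with conditional probability at most $2L^2Q^2/w$. The probability that the two sequences have $K$ meeting states is therefore at most

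$$\frac{(wQ^{d+1})^K}{K!}\Bigl(\frac{2L^2Q^2}{w}\Bigr)^K\le\Bigl(\frac{6L^2}{Q}\Bigr)^K .$$

There are at most $LQ^{2L}$ choices of $p$ and the sequences. ■

## 4. Algorithm for Simulating the Teacher

Fix a learner that runs in time $2^{O(r)}$, asks at most $q$ MQs and receives examples made from $z_1,\dots,z_M$. Its *coins* include those used to make the examples. Algorithm 1 answers its MQs from a small fragment, with the help of an *advice*. The advice consists of:

- a set $J\subseteq\{1,\dots,q\}$ of at most $T$ query numbers;
- for each $i\in J$, a list $W_i$ of at most $L$ layers;
- a set of indices of *late* samples.

**Algorithm 1: Simulate**

```
Input: samples, the learner's coins, and an advice
Let Γ be empty;
for each MQ y of the learner, say the i-th, do
    if i ∈ J then                                    (a round)
        for each t in W_i do
            open the first sample that has the same letters as y
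            in layers t, ..., t+c-1;
        open y and answer Yes;
        if this was the T-th round then leave the loop;
    else
        answer Yes if y is predicted, and No otherwise;
end
Open the late samples;
```

The algorithm accesses the target only by opening words.

### 4.1. Predicted Words

A word $y=(x,u)$ is *predicted* if its run lies in $\Gamma$ and ends in $u$. It is also predicted if there are a sample $(x',u')$ and integers $0\le a<8h$ and $L-8h<b\le L$ such that

- $x$ and $x'$ agree in layers $a+1,\dots,b$;
- their first $a$ letters lead within $\Gamma$ to the same state;
- from some common state, their last $L-b$ letters lead within $\Gamma$ to $u$ and $u'$, respectively.

If the samples are members, then so is every predicted word. Indeed, in the second case the two runs coincide in layers $a+1,\dots,b$. Since the last block consists of permutations, the sample reaches the stated common state after layer $b$, and hence so does $y$.

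### 4.2. Choosing the Advice

We construct an advice by following the learner while it receives correct answers. A *surprise* is an MQ on a member that is not predicted. We make a round for each surprise, up to the $T$-th. Then Algorithm 1 gives only correct answers.

Let $y_j$ be the $j$-th surprise, and let $Y_j$ be the set of transitions in the runs of $y_1,\dots,y_j$. A sample is *related* to $y_j$ if the two have the same letters in $c$ consecutive layers. In round $j$ we open every sample that

- has not been opened yet,
- is related to $y_j$, and
- has at least $h$ transitions in $Y_j$.

If one of them agrees with $y_j$ in all padded blocks, we open it first. Under C3 there is at most one such sample, and all samples of the round can be specified by a list of at most $L$ layers.

After round $T$ we choose the late samples. First we take all unopened samples with at least $2h$ transitions in $Y_T$. Then, as long as possible, we add a further sample that has at least $h$ transitions in the runs of the samples opened or chosen so far.

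### 4.3. Valid Executions

Consider any execution of Algorithm 1. Let $\Gamma$ be its final fragment, and let $I$ be the set of all opened samples, including the late ones. A sample opened in a round is *regular* if fewer than $8h$ of its transitions were in the fragment just before it was opened. So a regular sample has a new transition in every block. All other samples in $I$ are *exceptional*.

The execution is *valid* if all instructions can be carried out, no sample is opened twice, and the following hold.

- **V1.** There are $T$ rounds, and the query of a round is never predicted when it is asked.
- **V2.** Every opened word is a member, and $\Gamma$ is thin.
- **V3.** In each round, no opened sample except possibly the first agrees with the query in all padded blocks.
- **V4.** We have $|I|\le2C_1T$, and at most $(2c\cdot\mathrm{ex}(\Gamma)+3CC_1T)/h$ samples are exceptional.

A *slot* is a pair of a sample index and a padded block. Its *vector* is the incidence vector, over $\mathbb F_2$, of the transitions outside $\Gamma$ that the sample uses in the block. The samples outside $I$ are *free over $\Gamma$* if the vectors of any at most $r$ of their slots are linearly independent.

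**Lemma 3** *Suppose that C3–C5 hold and the learner meets at least $T$ surprises. Then the advice of Section 4.2 gives a valid execution, and the samples outside $I$ are free over $\Gamma$.*

**Proof** V1–V3 follow from the construction and from C3 and C5.

*The size of $I$.* If $K\le r$ samples each have at least $h$ transitions in $Y_T$, then (2) gives $K(h-C)\le TL$, so $K\le C_1T$. Since $T=o(r)$, there are at most $C_1T$ such samples altogether. They include all samples opened in rounds and the first group of late samples.

Suppose that $K'$ further samples have been added. Each causes at least $h$ repetitions. While the total number of samples is at most $r$, C4 gives $hK'\le C(C_1T+K')$. Thus the additions stop with $K'\le2CC_1T/h\le C_1T$, and $|I|\le2C_1T$.

*Exceptional samples.* Call a sample in $I$ *stray* if at least $h$ of its transitions lie in runs of surprises unrelated to it. Suppose that a sample in $I$ is still unopened after round $j$ and has at least $2h$ transitions in $Y_j$. Let $j_0$ be the first index for which it has at least $h$ transitions in $Y_{j_0}$. It is unrelated to $y_{j_0},\dots,y_j$, since otherwise it would have been opened. Hence it is stray.

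In particular, the first group of late samples is stray. An exceptional sample opened in round $j$ has at least $4h$ transitions in $Y_{j-1}$, or at least $4h$ in runs of previously opened samples. In the first case it is stray. By C4, the second case occurs at most $CC_1T/(4h)$ times. Together with the bound on $K'$, at most $3CC_1T/h$ exceptional samples are not stray.

Call a head *double* if two different transitions of $\Gamma$ have it. Suppose that a stray sample shares its transition of layer $t\ge c$ with an unrelated surprise. The two cannot share all transitions in layers $t-c+1,\dots,t$. In the last of these layers in which their transitions differ, they have the same head, and this head is double. So every stray sample has at least $h/c-1$ double heads. If $B$ samples are stray, then (2) gives

$$\mathrm{ex}(\Gamma)\ge B(h/c-1-C)\ge Bh/(2c).$$

This proves V4.

*Freeness.* A sample outside $I$ has fewer than $3h$ transitions in $\Gamma$. So the vector of each of its slots has more than $5h$ ones. Suppose that $K$ such vectors sum to zero, where $1\le K\le r$. Different blocks have disjoint transitions, so we may assume that all $K$ belong to one block. Let $A_i$ be their supports. Every element of the union lies in at least two of them, so (2) gives $CK\ge\frac12\sum_i|A_i|>5hK/2$. This contradicts the choice of $h$. ■

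## 5. Example Run

Let $z=(x,u)$ be a sample, and let $\Gamma$ be empty. An MQ on $z$ is predicted, with $a=0$ and $b=L$.

Now suppose that the learner changes the last letter of $x$ from $\tau$ to $\tau'$ and tries all $w$ final states. Exactly one of them, say $u'$, gives a member $y_1$. This is the first surprise. The sample $z$ is related to $y_1$ and shares $L-1$ transitions with it, so both words are opened.

When $M$ is much larger than $wQ$, many other samples also end with $(\tau,u)$. Replacing this ending by $(\tau',u')$ turns each of them into a member. The learner thus obtains many positive answers at one MQ each, so we cannot hope to bound the number of positive answers. These words are predicted with $b=L-1$, and they need no advice.

Finally, suppose that the learner finds a change in the middle of $z$ that preserves membership. It may try the same change on other samples. To reuse the transitions already opened, such a sample must pass through one of the few meeting states, and the learner does not know which samples do so. This is the last case in the proof of Lemma 4.

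## 6. Correctness of the Lower Bound

In the *real experiment*, the target and the samples are drawn as in Section 3.1. In the *ideal experiment*, the target is drawn in the same way, but the samples are uniform words independent of it.

For the next two lemmas we work in the ideal experiment and fix the samples, coins, masks and keys. For a fixed advice, Algorithm 1 then exposes the permutations one transition at a time. So Lemma 1 applies whenever a word is opened.

A round *succeeds* if its query is not predicted, it satisfies V3, all words opened in it are members, all its samples are regular, and the fragment at its end is thin.

**Lemma 4** *Given the execution before it, a round that opens $\nu$ samples succeeds with probability at most $w^{-\nu-1+\delta}$.*

**Proof** By Lemma 1(3), each sample is a regular member with conditional probability at most $2/w$. Let $y$ be the query. If the round succeeds, the run of $y$ does not lie in the initial fragment, since $y$ would then be predicted. By Lemma 1(2), the probability of a success in which $y$ still has a new transition when it is opened is at most $(2/w)^\nu\cdot2LQ/w$.

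In every other success, the run of $y$ first becomes contained in the fragment when some sample $z$ is opened. Fix the position of $z$ in the round, and condition on the fragment $\Gamma'$ just before it. We may assume that $\Gamma'$ is thin. We claim that the opening of $z$ is compatible with such a success with probability $O(Q^{d+6}/w^2)$.

Let $a$ and $b$ be the first and last layers in which $y$ has a transition outside $\Gamma'$. Define $a'$ and $b'$ in the same way for $z$. Every such transition of $y$ is a transition of $z$, so $a'\le a\le b\le b'$. Since $z$ is regular, $a'$ is in the first block and $b'$ is in the last.

The layers $a,a'$ and the transitions used there are determined by tracing forwards in $\Gamma'$. By Lemma 1(3), $b'$ is also determined in advance, and the output required in layer $b'$ has conditional probability at most $2/w$. It remains to find a necessary event of probability $O(Q^{d+6}/w)$ before layer $b'$.

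(Case 1) Suppose $a'<a$. Then $z$ uses a new transition before layer $a$ and has a prescribed head in layer $a-1$. By Lemma 1(2), this has probability at most $2LQ^2/w$.

(Case 2) Suppose $b<b'$. Apply Lemma 1(1) to the member $y$. For each value of $b$, the new transition of $z$ in layer $b$ must have one of at most $Q$ prescribed outputs. This has probability at most $2LQ/w$ in total.

(Case 3) Suppose $a=a'$ and $b=b'$. If the letters of $y$ and $z$ agreed in layers $a,\dots,b$, then $y$ would be predicted from $z$ and $\Gamma'$. By V3, $z$ would be the first sample of the round, so $y$ would have been predicted when it was asked. Hence there is a first layer $p>a$ in which the letters differ, and $p<b$. The two runs have the same configuration just before layer $p$.

The transition of $y$ in layer $p$ lies in $\Gamma'$, because it is not a transition of $z$. Let $p'>p$ be the next layer in which $y$ has a transition outside $\Gamma'$. Then $p'\le b'$, and the two runs have the same head in layer $p'-1$. There are two possibilities.

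- The sample $z$ uses a new transition in layers $p,\dots,p'-1$. Once its configuration before layer $p$ is known, tracing $y$ in $\Gamma'$ determines $p'$ and the required head. By Lemma 1(2), the probability is at most $2LQ^2/w$.
- Both runs stay in $\Gamma'$ in layers $p,\dots,p'-1$. Then $z$ enters layer $p$ in one of at most $Q^{d+4}$ meeting states. Its output in layer $p-1$ thus lies in a prescribed set of size at most $Q^{d+5}$. It has used a new transition in layer $a<p$, so the probability is at most $2LQ^{d+6}/w$.

This proves the claim. Since $\nu\le L$, the round succeeds with probability at most

$$\Bigl(\frac2w\Bigr)^\nu\frac{2LQ}{w}+\nu\Bigl(\frac2w\Bigr)^{\nu-1}O\Bigl(\frac{Q^{d+6}}{w^2}\Bigr)=O(Q^{d+6})\,w^{-\nu-1}\le w^{-\nu-1+\delta}.$$

■

In a valid execution, the advice determines the number $|I|$.

**Lemma 5** *In the ideal experiment,*

$$\sum_{\text{advice}}w^{|I|}\Pr[\text{the execution is valid}]=o(1).$$

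**Proof** Only advice with $|J|=T$ and $|I|\le2C_1T$ contributes. There are $2^{O(T)}$ choices of the lists, and $O(T)$ transitions are opened.

(Case 1) Consider executions with $\mathrm{ex}(\Gamma)\ge C_2T$. A new transition raises the excess with conditional probability at most $2Q|\Gamma|/w\le w^{-\delta}$. For a fixed advice, this case therefore has probability at most $2^{O(T)}w^{-\delta C_2T}$. There are at most $q^T\le w^{2T}$ choices of $J$ and $w^{2sC_1T}$ choices of late samples. The total contribution is at most

$$2^{O(T)}\,w^{(2+2C_1(s+1)-\delta C_2)T}\le2^{O(T)}w^{-T}.$$

(Case 2) Consider executions with $\mathrm{ex}(\Gamma)<C_2T$. By V4, at most $\eta T$ samples are exceptional. So there are at most $w^{s\eta T}$ choices of late samples. Fix the advice, and fix which openings are regular, in one of $2^{O(T)}$ ways.

At least $(1-\eta)T$ rounds contain only regular samples, and these rounds must succeed. We apply Lemma 4 to them, and Lemma 1(3) to the regular samples of the other rounds. The probability, multiplied by $w^{|I|}$, is at most

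$$2^{O(T)}\,w^{\eta T}\,w^{-(1-\delta)(1-\eta)T}.$$

There are $\binom qT\le2^{O(T)}w^{(1-3\delta)T}$ choices of $J$. The total contribution is thus at most

$$2^{O(T)}\,w^{(-2\delta+(s+2)\eta)T}\le2^{O(T)}w^{-\delta T}.$$

■

We now pass to the real experiment. This is the only step that uses the assumption.

A *record* $\omega$ is a string of $O(T\log w)$ bits. It specifies a fragment $\Gamma$, a set $I$ of sample indices, and for each $i\in I$ a word whose run lies in $\Gamma$ and shows it to be a member. It may contain further information.

Let $\Omega$ be a set of records that can be listed in time $2^{O(r)}$. Let $A_\omega$ be a randomized test of the list of samples, computable from $\omega$ in time $2^{O(r)}$, that accepts only if the samples in $I$ are the specified words. All tests use the same coins. We say that $\omega$ *occurs* if the target agrees with $\Gamma$, the test $A_\omega$ accepts, and the samples outside $I$ are free over $\Gamma$.

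**Lemma 6** *The probability that some $\omega\in\Omega$ occurs in the real experiment is at most*

$$o(1)+2\sum_{\omega\in\Omega}w^{|I|}\Pr_{\mathrm{ideal}}[\text{the target agrees with }\Gamma\text{ and }A_\omega\text{ accepts}].$$

**Proof** The proof has five steps.

*Step 1: a pool of addresses.* For each of the $cM$ slots, draw $2cM$ independent uniform addresses. Let $G$ be the whole list. For each of its entries $(\sigma_1,\dots,\sigma_d)$, let $v^*$ contain the value $P(k_1(\sigma_1),\dots,k_d(\sigma_d))\in\Sigma$.

Algorithms of time $2^{O(r\log w)}$ distinguish $(G,v^*)$ from $(G,v)$, with $v$ uniform, only with advantage $o(1)$. To see this, apply the assumption with $N=dw$ and divide the seed into $d$ parts of length $w$. Keep the tuples whose $j$-th index lies in the $j$-th part for every $j$. Each of the $N^{2s+1}$ tuples is kept with constant probability, so at least $2c^2M^2$ remain except with exponentially small probability. This handles one of the $\lambda$ bit positions. The positions have independent seeds, so a hybrid argument bounds the advantage by $O(\lambda/\log^2N)=o(1)$.

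*Step 2: drawing samples from the pool.* Suppose that C1 holds. Generate each sample block by block, with uniform letters in the first and last blocks. In a padded block, select one of the entries of its slot uniformly. Choose the letters of the block uniformly among those that produce the selected address from the current state. Compute the pad (1) from the selected entry of $v^*$ and the masks.

By C1, uniform letters produce any given address with probability $(1\pm\xi)^dw^{-d}$, from any state. So the required letters exist. On average over $G$, the selected addresses are independent and uniform. Hence the probability of any outcome differs from its probability under uniform letters by a factor

$$(1\pm\xi)^{-cdM}=1+o(1). \tag{3}$$

This remains true if some pads are fixed and the others are drawn uniformly. By (3) and Lemma 2, it suffices to prove the bound for samples drawn from the pool, on the event that C1 and C2 hold.

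*Step 3: an experiment without keys.* For a record $\omega$, a pool $G$ and any list $v$ of values, consider the following experiment.

1. Draw the permutations and masks uniformly, subject to agreeing with $\Gamma$. Reject if C1 fails.
2. Generate samples as in Step 2, using $v$ in place of $v^*$. For $i\in I$, however, use the pads that $\Gamma$ gives to the specified word.
3. Accept if C2 holds, the generated runs outside $I$ are free over $\Gamma$, and $A_\omega$ accepts.

This takes time $2^{O(r\log w)}$, including an exhaustive check of freeness. Let $\Phi_\omega(G,v)$ be the acceptance probability, and let $\bar\Phi_\omega(G)$ be its mean over uniform $v$. We claim that for every $G$,

$$\operatorname{Var}_v\Phi_\omega(G,v)\le2^{-r}. \tag{4}$$

Fix the selection of entries and a set $S$ of at most $r$ slots. Fix the selected values of $v$ in these slots, and let all other values be uniform. We show that the acceptance probability does not depend on the fixed values.

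For given permutations, consider an outcome, that is, a list of all letters and pads. It determines all runs. Its probability is a factor independent of $v$ and the masks, multiplied by the probability that

$$\text{selected value of }v\ \oplus\ \bigoplus_e\mu(e)=\text{pad}$$

holds in every slot outside $I$. An accepted outcome is free over $\Gamma$. So the mask sums of the slots that are in $S$ and outside $I$ are independent and uniform. Each other slot outside $I$ has its own uniform value of $v$. All equations therefore hold with probability exactly $Q^{-c(M-|I|)}$, as they do when no value is fixed.

Now run two independent copies of the experiment with the same uniform $v$. Let $S$ be the set of slots in which they select the same entry. Then

$$\Pr[|S|>r]\le\binom{cM}{r}(2cM)^{-r}\le2^{-r}.$$

Given both selections and the values selected in $S$, the copies are independent. When $|S|\le r$, their acceptance probabilities do not depend on those values. Thus $\mathbb E_v\Phi_\omega(G,v)^2\le\bar\Phi_\omega(G)^2+2^{-r}$, which proves (4).

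*Step 4: the distinguisher.* Put $\theta=2^{-r/4}$, and recall that $|\Omega|=2^{o(r)}$. By (4) and Chebyshev's inequality, a uniform $v$ satisfies $|\Phi_\omega(G,v)-\bar\Phi_\omega(G)|\le\theta$ for all $\omega$ with probability $1-o(1)$.

Given $(G,v)$, estimate both quantities for each $\omega$ from $2^r$ trials. With probability $1-o(1)$, all estimates are accurate to within $\theta$. Accept if all estimated differences are at most $3\theta$. This algorithm takes time $2^{O(r\log w)}$ and accepts uniform $v$ with probability $1-o(1)$. By Step 1 it also accepts $v^*$ with probability $1-o(1)$. So with probability $1-o(1)$ over $G$ and the keys,

$$\Phi_\omega(G,v^*)\le\bar\Phi_\omega(G)+5\theta\quad\text{for all }\omega\in\Omega. \tag{5}$$

*Step 5: summing over records.* Fix $G$ and the keys. If the keys disagree with $\Gamma$, then $\omega$ does not occur. If they agree, the pads prescribed for $I$ are the true pads along the specified words. The probability that $\omega$ occurs together with C1 and C2 is then

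$$\Pr[\text{the permutations and masks agree with }\Gamma]\cdot\Phi_\omega(G,v^*).$$

We use (5) and take a union bound over $\omega$. Since $G$ is independent of the keys and $|\Omega|\theta=o(1)$, the probability that some record occurs is at most

$$o(1)+\sum_\omega\Pr[\text{the target agrees with }\Gamma]\cdot\mathbb E_G\bar\Phi_\omega(G).$$

In the experiment defining $\mathbb E_G\bar\Phi_\omega(G)$, the pads outside $I$ are independent and uniform. By (3), we may make all letters uniform at the cost of a factor $1+o(1)$. We also drop the freeness condition.

Given permutations and letters satisfying C2, the final states outside $I$ are independent, and each takes any value with probability at most $(1+\xi)/w$. A final state in $I$ takes any value with probability at most $1=w\cdot w^{-1}$. Therefore

$$\mathbb E_G\bar\Phi_\omega(G)\le2w^{|I|}\Pr[A_\omega\text{ accepts uniform words}].$$

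In the ideal experiment the target is independent of the samples, so the lemma follows. ■

**Theorem 7** *Assume LPRG($\alpha$), and let $0<\epsilon<\alpha$ and $\zeta>0$. Consider a learner that runs in time $2^{O(n^{\alpha-\epsilon})}$ and asks at most $n^{1+\alpha-\epsilon}$ MQs. In each of the following cases, for infinitely many $n$, there is a target over $O(\log n)$ elements whose ZDD, BDD and DFA have size at most $n$ and for which the conclusion holds.*

1. *If the learner draws polynomially many examples, it outputs a hypothesis of error at most $1/2-\zeta$ with probability $o(1)$.*
2. *If the learner asks polynomially many EQs, then against some teacher it identifies the target with probability $o(1)$.*

**Proof** (1) Suppose that the learner draws at most $M=n^{s_0}$ examples, where $s_0$ is a positive integer. Use the random target of Section 3 with $s=2s_0+2$, so that $M+w<w^s$. Since $\epsilon=8\delta$, the learner asks at most $q$ MQs and runs in time $2^{O(r)}$.

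We first show that it meets fewer than $T$ surprises with probability $1-o(1)$. Let a record consist of an advice with $|I|\le2C_1T$, a fragment of at most $L(T+|I|)$ transitions, and the indices and words of $I$. Its length is $O(T\log w)$. Its test runs Algorithm 1 with this advice, reading the data of opened transitions from the recorded fragment. The test rejects if a needed transition is missing. It accepts if the execution is valid and opens exactly the recorded transitions and samples.

By Lemma 3, if C3–C5 hold and there are at least $T$ surprises, then some record occurs. On the other hand, fix a target, samples, coins and an advice. At most one record with this advice agrees with the target and passes its test, and there is one only if the execution is valid. So the sum in Lemma 6 is at most the sum in Lemma 5. With Lemma 2, the probability of $T$ surprises is $o(1)$.

Suppose that C3 holds and there are fewer than $T$ surprises. Then Algorithm 1, with the advice of Section 4.2 and no late samples, reproduces the whole computation of the learner. The final hypothesis can thus be computed from $z_1,\dots,z_M$, the coins, and a string of $O(T\log w)$ bits that gives the advice and the fragment.

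Take $w$ further samples and turn them into examples. Consider the test that tries all these strings, and accepts if one of the resulting hypotheses is correct on at least a $1/2+\zeta/2$ fraction of the further examples. It takes time $2^{O(r)}$. If the learner achieves error at most $1/2-\zeta$ with probability $\rho$, the test accepts in the real experiment with probability at least $\rho-o(1)$.

In the ideal experiment, each further example is a uniform word with an independent uniform label. By Hoeffding's inequality, the test accepts with probability at most

$$2^{O(T\log w)}\exp(-\zeta^2w/2)=o(1).$$

Apply Lemma 6 to these $M+w$ samples, this test, and the single record with $\Gamma=\emptyset$ and $I=\emptyset$. Freeness follows from C4, as in Lemma 3. We obtain $\rho=o(1)$. This is an average over targets, so it holds for some target for every large $\lambda$.

(2) Answer each EQ by drawing $n$ examples and returning a misclassified one, as in Angluin (1987). If there is none, stop and output the queried hypothesis. Otherwise continue, and finally output the learner's hypothesis. The probability of stopping at an EQ with error above $1/4$ is at most $\mathrm{poly}(n)(3/4)^n=o(1)$.

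The counterexamples given are those of a legitimate randomized teacher, who answers in any correct way when its examples contain no mistake. If the learner identifies the target against this teacher with probability $\rho$, the new learner has error at most $1/4$ with probability at least $\rho-o(1)$. It asks no additional MQs, so (1) applies. ■

**Corollary 8** *Assume LPRG($\alpha$) for every $\alpha<1$. Then for every $\epsilon>0$, no polynomial-time algorithm learns ZDDs, BDDs or DFAs of size $n$ from EQs and $n^{2-\epsilon}\cdot\mathrm{poly}(m)$ MQs, where $m$ is the length of the strings in the target. This holds for every hypothesis class that can be evaluated in polynomial time, and also for PAC learning with MQs.*

**Proof** Such hypotheses can be converted into circuits. We may assume $\epsilon<1$. Apply Theorem 7 with $\alpha=1-\epsilon/3$ and with $\epsilon/3$ in place of $\epsilon$. Its targets have $m=O(\log n)$, so $n^{2-\epsilon}\cdot\mathrm{poly}(m)\le n^{2-2\epsilon/3}$ for large $n$. ■

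## 7. Concluding Remarks

Under the assumption for all $\alpha<1$, we have determined the number of MQs needed to learn ZDDs, BDDs and DFAs efficiently, up to a factor $n^\epsilon$. The time bound in Theorem 7 is then tight in the same sense, since exhaustive search learns from examples alone in time $2^{O(n\log n)}$.

Some assumption is unavoidable. If $\mathrm P=\mathrm{NP}$, one can efficiently find a smallest ZDD consistent with the examples, and PAC learning needs no MQs. We do not know whether security against polynomial time would suffice for a quadratic bound. It also remains open whether the gap of $n^\epsilon$ can be reduced to a polylogarithmic factor.
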